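# A Short Proof of the Guarantees of Stochastic Greedy for Non-monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaue (2020) showed that the stochastic greedy algorithm (SG) has an expected approximation ratio close to $1/4$ for non-monotone submodular maximization with a cardinality constraint $k$. We give a short, self-contained proof. We show that the ratio is at least the probability that a sample hits a fixed $k$-element set, multiplied by the probability that it misses a fixed $(k-1)$-element set. Estimating these two numbers gives Sakaue's guarantees for SG and modified SG, with a slightly smaller error term. The same argument shows that unmodified SG has a constant ratio for every ground set and every $k$.

## 1 INTRODUCTION

This paper concerns the problem

$$\underset{S\subseteq V}{\text{maximize}}\quad f(S)\qquad\text{subject to}\quad |S|\le k. \tag{1}$$

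Here $|V|=n$, $1\le k\le n$, and $f:2^V\to\mathbb R$ is non-negative and submodular but need not be monotone.

In each of its $k$ iterations, SG (Mirzasoleiman et al., 2015) samples $\lceil\frac nk\ln\frac1\epsilon\rceil$ unchosen elements and considers only the best of them. Sakaue (2020) proved that, if elements without positive gain are rejected, the expected ratio is at least

$$\left(\epsilon-2\cdot\frac{k-1}{n-k}\right)(1-\epsilon)$$

whenever $k\ge2$, $n\ge3k$ and $1/\mathrm e\le\epsilon<1$. From this he derived a $\frac14(1-\delta)^2$-approximation guarantee for a modified algorithm. His proof obtains the factors $\epsilon$ and $1-\epsilon$ by separate approximations. We keep the exact sampling probabilities until the end, and both factors then come from a single product.

**Table 1: Comparison of the two proofs.**

| Step | Sakaue (2020) | This paper |
|---|---|---|
| Gain in one iteration | Exponential bound, concavity, symmetry | Symmetry on a padded set |
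| Damage to the optimum | Inclusion probabilities and an external sampling lemma | Sum of the negative marginal gains |
| Combining the two | Induction on a closed form | A sum of $k$ terms with a common lower bound |
| Numerical estimate | Three lemmas, using induction and differentiation | The inequality $1+x\le\mathrm e^x$ |

### 1.1 Our Contribution

- We bound the ratio of SG by a hitting probability times a missing probability (Theorem 1). The proof consists of one lemma and one sum. It cites no earlier result and uses only subadditivity of marginal gains and non-negativity.
- We deduce both of Sakaue's theorems in full, including the oracle complexities (Theorems 2 and 3). The error term $2\cdot\frac{k-1}{n-k}$ improves to $\frac{k}{n-k}$, and that bound needs only $2\le k<n$.
- As a by-product, SG with $\epsilon=1/2$ is a $0.16$-approximation algorithm for all $n$ and $k$ (Corollary 1). Sakaue (2020, Section 4.1) asked whether a guarantee can be proved without a parameter such as $\delta$. This answers the question, although with a constant below $1/4$.

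### 1.2 Related Work

The closest work is Sakaue (2020), which contains the only earlier proof of these guarantees that we know. Like that proof, ours follows the plan that Buchbinder et al. (2014) introduced for the random greedy algorithm: track the value of the current solution and the value of its union with an optimum.

Several individual steps also have precedents. The symmetry argument for the gain is due to Mirzasoleiman et al. (2015). Taking positive parts of the gains, bounding the gain rate by the loss rate, and the dummy elements of Section 3.3 are taken from Sakaue (2020). Padding a set to size $k$ is a common device.

For random greedy, Santiago and Yoshida (2020, Section 2.3) and Chen et al. (2024, Section 2.2) bound the damage to the optimum one iteration at a time, which avoids the sampling lemma of Buchbinder et al. (2014). Their step uses a uniform choice among $k$ candidates. Our inequality (5) adapts it to an arbitrary choice from a random sample. What we add is the bound of Theorem 1 in terms of exact sampling probabilities, and the short route from it to the stated guarantees.

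Other fast algorithms reach better ratios with more queries (Buchbinder et al., 2017; Tukan et al., 2024). Their guarantees do not apply to SG.

### 1.3 Notation and Definitions

Write $f_X(Y)=f(X\cup Y)-f(X)$ and $f_X(v)=f_X(\{v\})$. Submodularity means that $f_X(v)\ge f_Z(v)$ for $X\subseteq Z$ and $v\notin Z$. Adding the elements of $Y$ to $X$ one by one gives

$$\sum_{v\in Y}f_X(v)\ \ge\ f_X(Y)\qquad(X,Y\subseteq V). \tag{2}$$

Let $A^*$ be an optimal solution of (1), and let $L=\ln\frac1\epsilon$. As in Sakaue (2020), the oracle complexity counts one query for each sampled element of $V$.

### 1.4 Organization

Section 2 describes SG and analyzes one iteration. Section 3 proves the guarantees, and Section 4 discusses them.

## 2 STOCHASTIC GREEDY AND ANALYSIS OF ONE ITERATION

We allow any sample size $m$ with $1\le m\le n-k+1$, so that enough elements always remain to be sampled.

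> **Algorithm 1: Stochastic Greedy (SG)**
>
> Start from $A_0=\emptyset$. For $i=1,\dots,k$:
> 1. Draw a uniformly random $m$-element subset $R$ of $V\setminus A_{i-1}$.
> 2. Let $a\in R$ maximize $f_{A_{i-1}}(a)$, with ties broken arbitrarily.
> 3. If $f_{A_{i-1}}(a)>0$, set $A_i=A_{i-1}\cup\{a\}$. Otherwise set $A_i=A_{i-1}$.
>
> Return $A_k$.

For $0\le j\le k$, let $\eta_j$ be the probability that a uniformly random $m$-element subset of $V$ misses a fixed $j$-element set. Checking the $j$ elements in turn gives

$$\eta_j=\prod_{i=1}^{j}(1-p_i),\qquad p_i=\frac{m}{n-i+1}. \tag{3}$$

Put $q=(1-\eta_k)/k$. By the union bound, $q\le m/n\le p_i\le1$ for $i=1,\dots,k$.

**Lemma 1.** *For $i=1,\dots,k$, conditioned on $A_{i-1}=A$, we have*

$$\mathbb E[f(A_i)]\ \ge\ (1-q)\,f(A)+q\,f(A\cup A^*), \tag{4}$$

$$\mathbb E[f(A_i\cup A^*)]\ \ge\ (1-p_i)\,f(A\cup A^*). \tag{5}$$

*Proof of (4).* Let $w(v)=\max\{f_A(v),0\}$, so the iteration gains $\max_{v\in R}w(v)$. Pad $A^*\setminus A$ to a set $K\subseteq V\setminus A$ of size $\min\{k,|V\setminus A|\}$.

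The sample misses $K$ with probability at most $\eta_k$. Indeed, this probability is $0$ if $|V\setminus A|<k+m$, and otherwise it is the product (3) for $j=k$ with $n$ lowered to $|V\setminus A|$. Given that $R$ hits $K$, a uniformly random element of $R\cap K$ is uniform on $K$ by symmetry. Since $w\ge0$, inequality (2) gives

$$\mathbb E[f(A_i)]-f(A)\ \ge\ \frac{1-\eta_k}{|K|}\sum_{v\in K}w(v)\ \ge\ q\sum_{v\in A^*\setminus A}f_A(v)\ \ge\ q\,f_A(A^*).$$

*Proof of (5).* Let $X=A\cup A^*$ and $Y=\{v\in V\setminus X: f_X(v)<0\}$. The iteration adds at most one element, and that element lies in $R$. Hence $f(A_i\cup A^*)-f(X)\ge\sum_{v\in R\cap Y}f_X(v)$.

Each $v\in Y$ is sampled with probability $m/|V\setminus A|\le p_i$, and its term is negative. By (2) and $f(X\cup Y)\ge0$,

$$\mathbb E[f(A_i\cup A^*)]-f(X)\ \ge\ p_i\sum_{v\in Y}f_X(v)\ \ge\ p_i\,f_X(Y)\ \ge\ -p_i\,f(X).\qquad\blacksquare$$

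## 3 PROOF FOR NON-MONOTONE CASE

### 3.1 $(1-\eta_k)\,\eta_{k-1}$-approximation of SG

**Theorem 1.** *For $t=1,\dots,k$, Algorithm 1 satisfies $\mathbb E[f(A_t)]\ge t\,q\,\eta_{t-1}\,f(A^*)$. In particular,*

$$\mathbb E[f(A_k)]\ \ge\ (1-\eta_k)\,\eta_{k-1}\,f(A^*).$$

*Proof.* Iterating (5) gives $\mathbb E[f(A_i\cup A^*)]\ge\eta_i f(A^*)$, with the same product as in (3). Iterating (4) and using $f(\emptyset)\ge0$ then gives

$$\mathbb E[f(A_t)]\ \ge\ q\sum_{i=1}^{t}\eta_{i-1}(1-q)^{t-i}\,f(A^*).$$

Because $q\le p_j$ for every $j$, each of the $t$ coefficients $\eta_{i-1}(1-q)^{t-i}$ is at least $\eta_{i-1}(1-p_i)\cdots(1-p_{t-1})=\eta_{t-1}$. $\blacksquare$

### 3.2 $\frac14\left(1-2\cdot\frac{k-1}{n-k}\right)^2$-approximation of SG

Now take $1/\mathrm e\le\epsilon<1$ and the standard sample size $m=\lceil nL/k\rceil$. It lies in the allowed range, since $0<L\le1$ and $n/k\le n-k+1$. The next statement contains Theorem 1 of Sakaue (2020).

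**Theorem 2.** *If $2\le k<n$ and $1/\mathrm e\le\epsilon<1$, then*

$$\mathbb E[f(A_k)]\ \ge\ \left(\epsilon-\frac{k}{n-k}\right)(1-\epsilon)f(A^*)\ \ge\ \left(\epsilon-2\cdot\frac{k-1}{n-k}\right)(1-\epsilon)f(A^*).$$

*If $n\ge3k$ and $\epsilon=\frac12+\frac{k-1}{n-k}$, the ratio is at least $\frac14\left(1-2\cdot\frac{k-1}{n-k}\right)^2$.*

*Proof.* We estimate the two factors in Theorem 1. First, $\eta_k\le(1-m/n)^k\le\mathrm e^{-km/n}\le\epsilon$.

Second, $m\le n/k+1$ implies $n-i+1-m\ge(k-1)(n-k)/k>0$ for $i\le k-1$. Therefore

$$\frac1{\eta_{k-1}}=\prod_{i=1}^{k-1}\left(1+\frac{m}{n-i+1-m}\right)\le\exp\left(\frac{km}{n-k}\right).$$

Using $km\le nL+k=(n-k)L+(1+L)k$, and then $\epsilon(1+L)\le\epsilon\,\mathrm e^L=1$, we get

$$\eta_{k-1}\ \ge\ \epsilon\exp\left(-\frac{(1+L)k}{n-k}\right)\ \ge\ \epsilon-\frac{\epsilon(1+L)k}{n-k}\ \ge\ \epsilon-\frac{k}{n-k}.$$

This proves the first inequality, and the second follows from $k\le2(k-1)$. The last claim follows by substitution, since $n\ge3k$ places the chosen $\epsilon$ in $[\frac12,1)$. $\blacksquare$

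### 3.3 $\frac14(1-\delta)^2$-approximation of Modified SG

> **Algorithm 2: Modified SG**
>
> Set $N=\max\{n,\ k+\lceil(2k-1)/\delta\rceil\}$ and $m=\lceil NL/k\rceil$. Run Algorithm 1 with Step 1 replaced as follows.
>
> Draw $r$ from the hypergeometric distribution with $m$ draws from $N-|A_{i-1}|$ items, of which $n-|A_{i-1}|$ are marked. Let $R$ be a uniformly random $r$-element subset of $V\setminus A_{i-1}$. If $R$ is empty, set $A_i=A_{i-1}$.

The next statement contains Theorem 2 of Sakaue (2020), whose expected complexity has $n\delta\frac{k}{k-1}$ in place of $n\delta$.

**Theorem 3.** *Let $k\ge2$, $1/\mathrm e\le\epsilon<1$ and $0<\delta<1$. Algorithm 2 satisfies*

$$\mathbb E[f(A_k)]\ \ge\ (\epsilon-\delta)(1-\epsilon)f(A^*).$$

*It makes at most $nL+n\delta$ queries in expectation and at most $\max\{n,k+2k/\delta\}\,L+k$ in the worst case. For $\epsilon=\frac12+\frac{k-1}{N-k}$, the ratio is at least $\frac14(1-\delta)^2$, and both query bounds hold with $\ln2$ in place of $L$.*

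*Proof.* Add $N-n$ dummy elements to $V$ and extend $f$ by $S\mapsto f(S\cap V)$. This preserves non-negativity, submodularity and the optimal value. On the enlarged set, Algorithm 1 never accepts a dummy, and the part of its sample lying in $V$ is distributed as $R$ in Algorithm 2. So Theorem 2 applies to Algorithm 2 with $N$ in place of $n$. The definition of $N$ gives $N\ge3k$ and $2\cdot\frac{k-1}{N-k}\le\delta$, which yields both ratios.

There are at most $km\le NL+k$ queries, and $N\le\max\{n,k+2k/\delta\}$. The conditional mean of $r$ is $m\frac{n-|A_{i-1}|}{N-|A_{i-1}|}\le\frac{mn}N$. Since $k/N\le\delta$, the expected total is at most $(NL+k)\frac nN\le nL+n\delta$. Finally, $\epsilon\ge\frac12$ implies $L\le\ln2$. $\blacksquare$

### 3.4 $0.16$-approximation of SG for All $n$ and $k$

This subsection is not needed for the results above. When $k$ is comparable to $n$, the bound of Theorem 2 can be vacuous. However, $f(A_i)$ never decreases, so we may apply Theorem 1 at an earlier iteration.

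**Corollary 1.** *For all $1\le k\le n$, SG with $\epsilon=1/2$ makes at most $n\ln2+k$ queries and has expected ratio at least $\frac14\left(1-\frac{\ln2}2\right)>0.16$.*

*Proof.* Here $m=\lceil\frac nk\ln2\rceil$, which gives the query bound. Draw $m$ elements of $V$ one by one without replacement. Each lies in a fixed $k$-element set with probability $k/n$, and any two both do so with probability at most $(k/n)^2$. Bonferroni's inequality and $(m-1)k/n<\ln2$ give

$$kq=1-\eta_k\ \ge\ \frac{mk}n-\binom m2\frac{k^2}{n^2}\ \ge\ \frac{mk}n\left(1-\frac{\ln2}2\right).$$

Take $t=\lceil n/(2m)\rceil$. Then $t\le k$, because $2\ln2>1$, and $tq\ge\frac12\left(1-\frac{\ln2}2\right)$. The union bound gives $\eta_{t-1}\ge1-(t-1)m/n>\frac12$. Now apply Theorem 1 together with $f(A_k)\ge f(A_t)$. $\blacksquare$

## 4 CONCLUSION AND DISCUSSION

Both of Sakaue's guarantees follow from Lemma 1 and the product (3). That product plays two roles: it bounds the chance that one sample misses $k$ useful elements, and it bounds the fraction of the optimal value that survives $k$ iterations. Since $\eta_{k-1}\ge\eta_k$, the ratio is at least $\eta_k(1-\eta_k)$. This explains the constant $1/4$ and the choice $\epsilon\approx1/2$, at which a sample hits and misses about equally often. We have not determined whether unmodified SG with $\epsilon=1/2$ attains $1/4$ for every $n$ and $k$.
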